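# Polynomial Global Convergence of SGD for Asymmetric Matrix Factorization with Nondegenerate Data, at Any Width and Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study plain stochastic gradient descent (SGD) on $\frac12\mathbb E\|UV^\top x-y\|^2$, which includes asymmetric matrix factorization. We assume that the data have finite eighth moments, have invertible input and output second-moment matrices, and satisfy a fourth-moment nondegeneracy condition that holds for Gaussians. We prove that SGD with a polynomially small constant step size approaches the global minimum in polynomially many iterations. This holds at every width and from Gaussian initialization of every scale, with polynomial dependence on the scale and its inverse. No regularizer, injected noise or label noise is needed, and the batch size enters only through its logarithm. The key observation is that an invertible imbalance $U^\top U-V^\top V$ forces the sampling noise to excite every unstable eigenvector of every saddle.

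## 1. Introduction

We consider the problem

$$\min_{U\in\mathbb R^{m\times k},\,V\in\mathbb R^{n\times k}} f(U,V):=\tfrac12\,\mathbb E\|UV^\top x-y\|^2 .$$

For $x\sim N(0,I)$ and $y=Mx$, this is the asymmetric factorization objective $\frac12\|UV^\top-M\|_F^2$. In general it is the two-layer linear network of Baldi and Hornik [1]. Its local minima are global, but this alone gives no rate, because gradient descent can spend exponential time near strict saddles [7]. The standard remedy modifies the algorithm twice, by injecting isotropic noise and by penalizing the imbalance $D:=U^\top U-V^\top V$ [9].

Ye and Du [19] removed both modifications for gradient flow with square, full-rank $M$. They later treated gradient descent and low-rank $M$ [20]. These results, and their extensions to overparameterization [11] and matrix sensing [18], need a small initialization and a loss that is isotropic or nearly so. Other work obtains linear rates from spectral conditions on the initial weights that keep the trajectory away from saddles [15, 21].

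Guarantees for stochastic methods use a warm start with rebalancing [13], change the update [5], or give convergence to critical points of a regularized loss [16]. General theorems on saddle escape *assume* that the noise has a component along the unstable direction [4, 8, 17]. This assumption can fail for factorized models. The noise vanishes at $U=V=0$, and SGD can even be attracted to such degenerate sets [3].

We show that random initialization makes the assumption hold along the trajectory. Put

$$\Sigma=\mathbb E xx^\top,\qquad M=\mathbb E[yx^\top]\Sigma^{-1},\qquad \xi=y-Mx,\qquad \Gamma=\mathbb E\xi\xi^\top .$$

A single parameter $K\ge\max\{2,m,n,k\}$ measures the size of the instance. We assume the following.

**(H1)** $\mathbb E(\|x\|+\|y\|)^8\le K$, $\ \Sigma\succeq I/K$, and $\mathbb E yy^\top\succeq I/K$.

**(H2)** For all $P\in\mathbb R^{m\times n}$ and all symmetric $S\in\mathbb R^{n\times n}$,
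$$\mathbb E(\xi^\top Px+x^\top Sx)^2\ge\big(\|\Gamma^{1/2}P\|_F^2+\|S\|_F^2\big)/K .$$

**Theorem 1** *There is a universal constant $C$ with the following property. Assume (H1) and (H2). Let $U_0$ and $V_0$ have independent centered Gaussian entries, with variances $\alpha^2,\beta^2\in[1/K,K]$ respectively. Run SGD (1) with batch size $b$ and step size $\eta\le K^{-C}$, where $\ln(b/\eta)\le K$. Then there is a deterministic $N\le K^C/\eta$ such that, with probability at least $1-1/K$,*

$$f(U_N,V_N)-\min f\le 1/K .$$

*If moreover $y=Mx$ almost surely and $k\ge m$, then with the same probability*

$$f(U_t,V_t)\le \exp\big(-\eta(t-N)/K^C\big)\qquad\text{for all }t\ge N .$$

We are free to enlarge $K$. So accuracy $\epsilon$ with failure probability $\delta$ takes $\mathrm{poly}(K,1/\epsilon,1/\delta,\ln b)$ iterations. No eigengap is required, and the hidden layer may be a bottleneck.

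For centered jointly Gaussian data, the left side of (H2) is at least $\|\Gamma^{1/2}P\Sigma^{1/2}\|_F^2+2\|\Sigma^{1/2}S\Sigma^{1/2}\|_F^2$. Hence (H1) implies (H2), with $K^2$ in place of $K$. For a finite data set, (H2) holds for some $K$ exactly when no such quadratic form vanishes on all the data, apart from those with $S=0$ and $\Gamma P=0$.

The case $\Gamma=0$ is allowed. It includes linear autoencoders and the full-rank objective of [19]. For the latter we get linear convergence from an initialization of any scale.

We also prove a version for general smooth losses with nondegenerate sampling noise (Theorem 4). It solves Gaussian matrix sensing from $O((m+n)k)$ measurements (Corollary 9). All of these results use sampling noise, although exponentially little suffices. They do not settle the exact full-batch case, and the exponent $C$ is large.

## 2. Problem Setup

Write $W=(U,V)$ and $X=UV^\top$. We consider objectives $f(W)=\varphi(X)$, with a random sample gradient $g$ satisfying $\mathbb E g(X)=\nabla\varphi(X)$. Let $G_t$ be the average of $b$ fresh independent copies of $g(X_t)$. SGD is the iteration

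$$U_{t+1}=U_t-\eta G_tV_t,\qquad V_{t+1}=V_t-\eta G_t^\top U_t. \tag{1}$$

In Theorem 1, $g(X)=(Xx-y)x^\top$. In general we impose the following regularity condition.

**(R)** The function $\varphi\ge0$ has a $K$-Lipschitz Hessian, $\varphi(0)\le K$, and $\|X\|^2\le K(1+\varphi(X))$ whenever $\operatorname{rank}X\le k$. Also,
$$\mathbb E\|g(0)\|^4\le K^4,\qquad \mathbb E\|g(X)-g(X')\|^4\le K^4\|X-X'\|^4 .$$

Assumption (H1) implies (R) once $K$ is replaced by a fixed power of $K$. All hypotheses survive such replacements, so we make them freely. In particular, we assume that $K$ exceeds a large universal constant.

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $f^*=\inf f$. A point is *$\theta$-stationary* if $\|\nabla f\|\le\theta$ and $\nabla^2f\succeq-\theta I$.

For a direction $e=(A,B)$, put

$$P=AV^\top+UB^\top,\qquad v(W,e)=\big(\mathbb E\langle g(X),P\rangle^2\big)^{1/2}.$$

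Thus $P$ is the first-order change of $X$ along $e$. Write (1) as $W_{t+1}=W_t-\eta(\nabla f(W_t)+\zeta_t)$. Given $W_t=W$, the noise $\zeta_t$ has mean zero and

$$\mathbb E\langle\zeta_t,e\rangle^2=\big(v(W,e)^2-\langle\nabla f(W),e\rangle^2\big)/b. \tag{2}$$

## 3. Main Difficulty and Technique Overview

Gradient flow conserves $D$ [6]. In (1) the first-order terms cancel in the same way, which gives

$$\|D_{t+1}-D_t\|\le\|W_{t+1}-W_t\|^2. \tag{3}$$

Moreover, $\|U^\top U+V^\top V\|^2=\|D\|^2+4\|X\|^2$, so

$$\|W\|^4\le k\big(\|D\|^2+4\|X\|^2\big). \tag{4}$$

For a small step size, these facts confine SGD over our time horizon to the region

$$\mathcal R=\{W:\ \|W\|\le K^3,\ \|D-D_0\|\le 1/(2K)\}.$$

We will use the following condition on the initial point.

**(I)** $\|W_0\|\le K$ and $\sigma_{\min}(D_0)\ge1/K$.

An invertible imbalance does not remove the saddles. For example, take $\Sigma=I$, $M=\operatorname{diag}(2,1)$, $U=e_1p^\top$ and $V=e_1q^\top$, where $p,q\in\mathbb R^2$ are linearly independent and $p^\top q=2$. This point is a saddle, and $D=pp^\top-qq^\top$ is invertible.

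The difficulty is that the noise is degenerate in parameter space. By (2), it has no component along any direction with $P=0$. We show that when $D$ is invertible, no such direction is an unstable eigenvector at an approximate critical point.

Noiseless labels cause a second degeneracy, because the noise then detects only the symmetric part of $(M-X)^\top P$. Section 5.2 shows that this is still enough.

Some condition like (I) is needed. If $m=n=k=1$ and $U_0=-V_0$, then $X_t\le0$ for all $t$, whatever samples are drawn.

## 4. Warm up: nondegenerate noise

Given constants $a,c\ge1$, the property we want is the following.

**(E)** If $W\in\mathcal R$ and $e$ is a unit eigenvector of $\nabla^2f(W)$ with eigenvalue at most $-K^{-a}$, then $\|\nabla f(W)\|+v(W,e)\ge K^{-c}$.

We first verify it when the noise detects every low-rank change of $X$.

**(N)** The function $\varphi$ is convex. Whenever $\operatorname{rank}X\le k$ and $\operatorname{rank}P\le2k$,
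$$\mathbb E\langle g(X),P\rangle^2\ge K^{-1}\min\{1,\|\nabla\varphi(X)\|^2\}\,\|P\|^2 .$$

**Lemma 2** *Assume (R), (I) and (N). For every $a$, property (E) holds with some $c$ that depends only on $a$.*

The next proposition turns (E) into a rate. Its proof adapts the coupling argument of [12] and the improve-or-localize principle of [14].

**Proposition 3** *Assume (R), (E) and $\|W_0\|\le K$. There is $C=C(a,c)$ such that, if $\eta\le K^{-C}$ and $\ln(b/\eta)\le K$, then the following hold for a deterministic $N\le K^C/\eta$.*

1. *With probability at least $1-4K^{-2}$, the iterates $W_0,\dots,W_N$ lie in $\mathcal R$ and one of them is $K^{-a}$-stationary.*
2. *If every $K^{-a}$-stationary point of $\mathcal R$ has $f-f^*\le K^{-4}$, then $f(W_N)-f^*\le1/K$ with probability at least $1-5K^{-2}$.*

Taking $a=1$ in these two statements gives a guarantee for general losses.

**Theorem 4** *Assume (R), (I) and (N). There is a universal $C$ such that the following holds when $\eta\le K^{-C}$ and $\ln(b/\eta)\le K$. With probability at least $1-1/K$, SGD visits a $1/K$-stationary point within $K^C/\eta$ iterations.*

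## 5. Linear networks

After treating the initialization, we prove Theorem 1 in three stages.

- SGD leaves the saddles and reaches an approximately stationary point.
- Every such point is nearly globally optimal.
- In the realizable case, linear convergence follows.

The lemmas are proved in Appendix B.

### 5.1. Initialization

**Lemma 5** *For the initialization of Theorem 1, with probability at least $1-K^{-2}$,*
$$\|W_0\|\le K^4\qquad\text{and}\qquad\sigma_{\min\{k,m+n\}}(D_0)\ge K^{-22}.$$

Suppose $k>m+n$. The update (1) multiplies the stacked matrix $\binom{U}{V}$ on the left, so its rows stay in their initial $(m+n)$-dimensional span. Passing to an orthonormal basis of that span reduces the width to $m+n$. This changes neither $X_t$, nor $f^*$, nor the nonzero eigenvalues of $D_0$. After enlarging $K$, we may therefore assume (I) at every width.

### 5.2. Stage 1

Condition (N) can fail for noiseless labels. The following lemma replaces Lemma 2 and is the main step.

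**Lemma 6** *Assume (H1), (H2) and (I). For every $a$, property (E) holds with some $c$ that depends only on $a$. If $D_0\preceq-I/K$, the lower bound on $\mathbb Eyy^\top$ is not needed.*

Hence the first conclusion of Theorem 1 also holds for noiseless low-rank teachers, provided $\|W_0\|\le K$ and $D_0\preceq-I/K$. An example is $U_0=0$ with a well-conditioned $V_0$ of full column rank.

### 5.3. Stage 2

Ha, Liu and Barber [10] showed that second-order stationary points of a factorized objective are fixed points of projected gradient descent. We need a quantitative version that assumes no eigengap.

**Lemma 7** *Let $R\in\mathbb R^{m\times n}$, $r\ge\max\{1,\|W\|\}$ and $0<\theta\le1$. Suppose that $\|RV\|,\|R^\top U\|\le\theta^2$, and that for all $A,B$ of rank at most one,*

$$\|AV^\top+UB^\top\|^2-2\langle R,AB^\top\rangle\ge-\theta^2(\|A\|^2+\|B\|^2).$$

*Then $\|R\|^2\le\|X+R-Y\|^2+40kr^3\theta$ for every $Y$ of rank at most $k$.*

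In the variables $U$ and $V'=\Sigma^{1/2}V$, the objective is $\frac12\|M\Sigma^{1/2}-UV'^\top\|^2$ plus a constant. This change of variables distorts norms by a factor of at most $\sqrt K$.

At a $K^{-a}$-stationary point of $\mathcal R$, Lemma 7 therefore applies to $(U,V')$ with $R=M\Sigma^{1/2}-UV'^\top$, $r=K^4$ and $\theta^2=K^{1-a}$. It gives $f-f^*\le20K^{13}\theta$, which is at most $K^{-4}$ for $a=40$. Lemma 6 and Proposition 3 now give the first conclusion of Theorem 1.

### 5.4. Stage 3

**Lemma 8** *Assume (H1), (R), $\|W_0\|\le K$, $y=Mx$ and $k\ge m$. There is a universal $C$ such that the following holds for $\eta\le K^{-C}$. If SGD is run from a point of $\mathcal R$ with $f\le K^{-4}$, then with probability at least $1-K^{-2}$, its loss after $t$ steps is at most $\exp(-\eta t/K^C)$ for all $t$.*

Apply Lemma 8 at the first $K^{-40}$-stationary iterate in $\mathcal R$. By Proposition 3, this iterate occurs by time $N$. This completes the proof of Theorem 1.

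### 5.5. Matrix sensing

Ye and Du [19] also asked about asymmetric matrix sensing. The same tools answer this for SGD, with a sample size independent of the condition number.

**Corollary 9** *There is a universal $C$ such that the following holds. Let $\operatorname{rank}M\le k\le\min\{m,n\}$ and $\|M\|\le K$. Draw standard Gaussian matrices $A_1,\dots,A_s$ once, where $C(m+n)k\le s\le K$. Let*
$$\varphi(X)=\frac1{2s}\sum_{l=1}^s\langle A_l,X-M\rangle^2 .$$
*Run SGD on uniformly sampled summands, with initialization, step size and batch size as in Theorem 1. Then for a deterministic $N\le K^C/\eta$, we have $\|X_N-M\|^2\le1/K$ with probability at least $1-1/K-Ce^{-s/C}$.*

## 6. Conclusion

For nondegenerate data, SGD needs neither a balancing regularizer nor injected noise to train a two-layer linear network in polynomial time. The imbalance, which the regularizer is designed to remove, is what guarantees that sampling noise acts on the unstable directions.

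Our argument leaves three questions open: exact full-batch gradient descent at arbitrary scale, noiseless low-rank teachers when $D_0$ is not negative definite, and realistic exponents.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 2

Let $e=(A,B)$ be a unit eigenvector with eigenvalue $-\gamma\le-K^{-a}$. Put $\epsilon=\|\nabla f(W)\|+v(W,e)$. We may assume $\epsilon\le1$.

Here and in B.2, we write $Y\approx Y'$ if $\|Y-Y'\|\le K^{C}\epsilon^{1/C}$ for a constant $C$ that depends only on $a$. This relation is preserved under multiplication by matrices of norm $K^{O(1)}$. Also, $\|Y\|^2\approx0$ implies $Y\approx0$. It suffices to prove $e\approx0$, since then $1\le K^C\epsilon^{1/C}$.

Let $G=\nabla\varphi(X)$ and $Q=\nabla^2\varphi(X)[P]$. Then $\nabla f=(GV,G^\top U)$, and the eigenvector equation is

$$\gamma A=-QV-GB,\qquad \gamma B=-Q^\top U-G^\top A. \tag{5}$$

By convexity, $-\gamma=\langle Q,P\rangle+2\langle G,AB^\top\rangle\ge-\|G\|$. So (N) gives $P\approx0$, and hence $Q\approx0$. Equation (5) becomes

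$$\gamma A\approx-GB,\qquad \gamma B\approx-G^\top A. \tag{6}$$

Since $G^\top U\approx0$, it follows that $U^\top A\approx0$. The identity

$$\|P\|^2=\|AV^\top\|^2+\|BU^\top\|^2+2\langle U^\top A,B^\top V\rangle$$

then gives $AV^\top\approx0$ and $BU^\top\approx0$.

Multiply the two relations in (6) on the right by $U^\top$ and $V^\top$ respectively. This gives $AU^\top\approx0$ and $BV^\top\approx0$. Therefore

$$AD=(AU^\top)U-(AV^\top)V\approx0,$$

and likewise $BD\approx0$. On $\mathcal R$ we have $\|D^{-1}\|_{op}\le2K$, so $e\approx0$. ∎

### A.2. Proof of Proposition 3

**A.2.1. Truncation.** Let $\chi$ be a smooth radial cutoff with values in $[0,1]$. It equals $1$ for $\|W\|\le K^3+1$ and $0$ for $\|W\|\ge K^3+2$. Put $F=\chi\cdot(f-f^*)\ge0$.

We analyze the chain $W_{t+1}=W_t-\eta(\nabla F(W_t)+\zeta_t)$, where $\zeta_t$ is the SGD noise if $\|W_t\|\le K^3+1$ and is zero otherwise. This chain agrees with SGD until it leaves that ball.

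Put $\tau=b^{-1/2}$. By (R), there is an integer $L=K^{O(1)}$ with $L\ge\max\{K^a,10K^c\}$ such that:

- $F$, $\|\nabla F\|$ and $\|\nabla^2F\|_{op}$ are at most $L$, and $\nabla^2F$ is $L$-Lipschitz;
- $v(\cdot,e)$ is $L$-Lipschitz on the ball of radius $K^3+1$, for every unit $e$;
- $\mathbb E[\|\zeta_t\|^4\mid W_t]\le(L\tau)^4$.

The last item uses the bound $\mathbb E\|\sum_{i\le b}Z_i\|^4\le3b^2\,\mathbb E\|Z_1\|^4$ for centered i.i.d. vectors $Z_i$.

Assume $\eta\le L^{-50}$, and set

$$\rho=L^{-11},\qquad \ell=\lceil L^3/\eta\rceil,\qquad N=L^{38}\ell .$$

By smoothness,

$$\mathbb E[F(W_{t+1})\mid W_t]\le F(W_t)-\tfrac\eta2\|\nabla F(W_t)\|^2+\tfrac12\eta^2L^3. \tag{7}$$

Over $N$ steps, the last term sums to at most $L^{-6}$.

**A.2.2. Confinement.** Condition (R) gives $F(W_0)\le K^5$. By (7), the process $F(W_t)+\frac12(N-t)\eta^2L^3$ is a nonnegative supermartingale. Hence $\max_{t\le N}F(W_t)\le K^7$ with probability at least $1-2K^{-2}$.

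Also,
$$\mathbb E\sum_{t<N}\|W_{t+1}-W_t\|^2\le2N\eta^2L^2\le4L^{-7}.$$
So this sum is at most $1/(2K)$ with probability at least $1-K^{-2}$.

By (4), (R) and $f^*\le K$,

$$f-f^*\le K^7\ \text{ and }\ \|D\|\le K^2+2\quad\Longrightarrow\quad\|W\|\le K^3. \tag{8}$$

On the two events above, induction shows that $W_t\in\mathcal R$ for all $t\le N$. Indeed, each step has length at most $1$, so a step from $\mathcal R$ lands where $F=f-f^*$. There (3) and (8) apply.

**A.2.3. Progress in one block.** We claim that if the chain starts at a point $w\in\mathcal R$ that is not $K^{-a}$-stationary, then

$$\mathbb E\mathcal A\ge L^{-35},\qquad\text{where }\mathcal A:=\eta\sum_{t<\ell}\|\nabla F(W_t)\|^2. \tag{9}$$

Let $\pi$ be the probability that $\|W_t-w\|>\rho$ for some $t\le\ell$. The Cauchy–Schwarz and Doob inequalities give

$$\pi\rho^2\le\mathbb E\max_{t\le\ell}\|W_t-w\|^2\le4L^3\,\mathbb E\mathcal A+16\eta L^5 .$$

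So (9) holds whenever $\pi\ge L^{-9}$. There are two cases.

*Case 1: $\|\nabla F(w)\|\ge1/L$.* The gradient has norm at least $1/(2L)$ throughout the $\rho$-ball around $w$. If $\pi<L^{-9}$, then $\mathcal A\ge L/4$ with probability at least $1/2$, and (9) holds again.

*Case 2: $\|\nabla F(w)\|<1/L$.* The smallest eigenvalue $-\gamma$ of $H=\nabla^2F(w)$ then satisfies $\gamma>K^{-a}\ge1/L$. Let $e$ be a corresponding unit eigenvector. By (E), (2) and the Lipschitz bounds,

$$\mathbb E[\langle\zeta_t,e\rangle^2\mid W_t]\ge(\tau/L)^2\qquad\text{whenever }\|W_t-w\|\le\rho. \tag{10}$$

Run two independent copies $W_t,W_t'$ from $w$. Let $T$ be the first time that either leaves the $\rho$-ball. We show that $\Pr(T\le\ell)\ge2L^{-9}$, which implies $\pi\ge L^{-9}$. We may assume $\Pr(T>\ell)\ge1/2$.

Define $\Delta_0=0$ and

$$\Delta_{t+1}=(I-\eta H)\Delta_t+\eta\mathbf 1_{t<T}\,(r_t-\zeta_t+\zeta_t'),$$

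where $r_t=H(W_t-W_t')-\nabla F(W_t)+\nabla F(W_t')$. Then $\Delta_t=W_t-W_t'$ for $t\le T$, and $\|r_t\|\le L\rho\|\Delta_t\|$ for $t<T$. Put

$$q=1+\eta\gamma=\|I-\eta H\|_{op},\qquad \omega^2=\eta^2\sum_{t<\ell}q^{-2(t+1)},\qquad \mu=\max_{t\le\ell}q^{-t}\big(\mathbb E\|\Delta_t\|^2\big)^{1/2}.$$

Unroll the recursion and use the orthogonality of martingale increments. This gives $\mu\le\sqrt2L\tau\omega+2L^{-7}\mu$, so $\mu\le2L\tau\omega$. Projecting onto $e$, we obtain $q^{-\ell}\langle\Delta_\ell,e\rangle=Y+Z$, where

$$Y=\eta\sum_{t<\ell}q^{-t-1}\mathbf 1_{t<T}\langle\zeta_t'-\zeta_t,e\rangle,\qquad (\mathbb EZ^2)^{1/2}\le4L^{-6}\tau\omega .$$

By (10), $\mathbb EY^2\ge(\tau\omega/L)^2$. The Burkholder and Minkowski inequalities give $\mathbb EY^4=O((L\tau\omega)^4)$. The Paley–Zygmund and Chebyshev inequalities now give, for a universal $c_0>0$,

$$\Pr\Big(|Y|\ge\frac{\tau\omega}{2L}\Big)\ge c_0L^{-8},\qquad \Pr\Big(|Z|\ge\frac{\tau\omega}{4L}\Big)\le256L^{-10}.$$

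We have $\omega\ge\eta/q$, $\ \eta\tau\ge e^{-L}$ and $\ln q\ge\eta/(2L)$. Hence, with probability at least $2L^{-9}$,

$$\|\Delta_\ell\|\ge\frac{q^\ell\tau\omega}{4L}\ge\frac1{4L}\exp\Big(\frac{L^3-1}{2L}-L\Big)>2\rho .$$

This forces $T\le\ell$, which proves (9).

**A.2.4. Summing over blocks.** Split the $N$ steps into $L^{38}$ blocks of length $\ell$. By (7), the expected sum of $\mathcal A$ over all blocks is at most $3L$.

By (9) and the Markov property, the expected number of blocks that start at a nonstationary point of $\mathcal R$ is at most $3L^{36}$. So the probability that all blocks do is at most $3L^{-2}$. Together with A.2.2, this proves part 1.

For part 2, consider the first time $t_0\le N$ at which the chain is at a $K^{-a}$-stationary point of $\mathcal R$. By (7), the conditional expectation of $F(W_N)$ at that time is at most $K^{-4}+L^{-6}$. Markov's inequality and part 1 finish the proof. ∎

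## Appendix B. Proofs for Section 5

### B.1. Initialization: proof of Lemma 5

Write $D_0=Z^\top JZ$, where $Z$ is an $(m+n)\times k$ standard Gaussian matrix and $J=\operatorname{diag}(\alpha^2I_m,-\beta^2I_n)$.

Outside an event of probability $3K^{-4}$, we have $\|Z\|\le K^3$ and $\sigma_{\min\{k,m+n\}}(Z)\ge K^{-6}$. The first bound is Markov's inequality. For the second, the distance from each column to the span of the others stochastically dominates $|N(0,1)|$. So all these distances exceed $K^{-5}$, except with probability $K^{-4}$. When $k>m+n$, use rows instead of columns. This proves the bound on $W_0$, and the whole lemma when $k>m+n$.

Now let $k\le m+n$. Fix a column $z$ of $Z$, and let $Z'$ consist of the other columns. The matrix $D'=Z'^\top JZ'$ is almost surely invertible. Put

$$T=J-JZ'D'^{-1}Z'^\top J .$$

Then $J^{-1}T$ is a nonzero projection, so $\|T\|_{op}\ge1/K$. Since $T$ is independent of $z$, we may diagonalize it and condition on all coordinates of $z$ except the one with the largest absolute eigenvalue. This gives

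$$\Pr\big(|z^\top Tz|\le K^{-10}\|T\|_{op}\big)\le2K^{-5}.$$

Up to ordering, the corresponding column of $D_0^{-1}$ is $(1,-D'^{-1}Z'^\top Jz)/(z^\top Tz)$. Moreover,

$$\|D'^{-1}Z'^\top J\|_{op}\le K^6\|I-J^{-1}T\|_{op}\le2K^7\|T\|_{op}.$$

So that column has norm at most $3K^{20}$. A union bound over the columns completes the proof. ∎

### B.2. Stage 1: proof of Lemma 6

Use the notation of A.1, and put $R=M-X$. Now $G=-R\Sigma$ and $Q=P\Sigma$, so (5) reads

$$\gamma A=R\Sigma B-P\Sigma V, \tag{11}$$

$$\gamma B=\Sigma R^\top A-\Sigma P^\top U. \tag{12}$$

Since $\nabla f\approx0$, we have $R\Sigma V\approx0$ and $R^\top U\approx0$. Since $-\langle g,P\rangle=\xi^\top Px+x^\top R^\top Px$, assumption (H2) gives

$$R^\top P+P^\top R\approx0,\qquad \Gamma P\approx0 .$$

**Step 1: $R^\top P\approx0$.** Put $Y=R^\top AV^\top$. Then $Y\approx R^\top P$, so $Y^\top\approx-Y$. Hence

$$Y\Sigma Y^\top\approx-Y\Sigma Y=-R^\top A\,(R\Sigma V)^\top AV^\top\approx0 .$$

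Taking the trace gives $Y\approx0$.

Now put $E=R\Sigma B/\gamma$. By (11), $R^\top A\approx R^\top E$, so $R^\top EV^\top\approx Y\approx0$. Therefore

$$\|EV^\top\|^2=\gamma^{-1}\langle\Sigma BV^\top,R^\top EV^\top\rangle\approx0. \tag{13}$$

**Step 2: an equation for $B$.** Multiply (11) on the left by $U^\top$, and (12) on the left by $V^\top$. This gives

$$\gamma A^\top U\approx-V^\top\Sigma P^\top U\approx\gamma V^\top B .$$

Hence $P^\top U\approx VV^\top B+BU^\top U$. Substituting into (12), we get

$$(\gamma\Sigma^{-1}+VV^\top)B+BU^\top U\approx R^\top E. \tag{14}$$

**Step 3: $BV^\top\approx0$.** Put

$$T=(\gamma\Sigma^{-1}+VV^\top)^{-1},\qquad Z=B^\top TB\succeq0,\qquad S=U^\top U .$$

From $V^\top\Sigma R^\top\approx0$ we get $T^{-1}\Sigma R^\top\approx\gamma R^\top$, and so $TR^\top\approx\Sigma R^\top/\gamma$. Multiplying (14) on the left by $B^\top T$ yields

$$B^\top B+ZS\approx E^\top E. \tag{15}$$

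Both $B^\top B$ and $E^\top E$ are symmetric, so $ZS\approx SZ$. Work in an eigenbasis of $S$, with eigenvalues $\lambda_i$. Then

$$\|ZS^{1/2}-S^{1/2}Z\|^2\le\sum_{i,j}|\lambda_i-\lambda_j|Z_{ij}^2\le\|Z\|\,\|ZS-SZ\|\approx0 .$$

It follows that $ZS\approx S^{1/2}ZS^{1/2}$, which is positive semidefinite.

Multiply (15) by $V$ on the left and by $V^\top$ on the right, and take the trace. By (13),

$$\|BV^\top\|^2+\|Z^{1/2}S^{1/2}V^\top\|^2\approx0 .$$

Hence $BV^\top\approx0$.

**Step 4: $B\approx0$.** First suppose $D_0\preceq-I/K$. Then

$$\frac{\|B\|^2}{2K}\le-\operatorname{tr}(BDB^\top)\le\|BV^\top\|^2\approx0 .$$

Otherwise we use the lower bound on $\mathbb Eyy^\top$. Multiplying (14) on the right by $V^\top$ gives $BU^\top X\approx0$. Since $U^\top R\approx0$, it follows that $BU^\top M\approx0$.

Next, (11) and (13) give $\gamma AV^\top\approx-P\Sigma VV^\top$. Hence

$$\gamma UB^\top=\gamma P-\gamma AV^\top\approx P(\gamma I+\Sigma VV^\top).$$

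Since $\Gamma P\approx0$, we get $BU^\top\Gamma\approx0$. Combining the two conclusions,

$$BU^\top\,\mathbb Eyy^\top=BU^\top(M\Sigma M^\top+\Gamma)\approx0 .$$

By (H1), $BU^\top\approx0$. With Step 3 this gives $BD\approx0$, and so $B\approx0$.

Finally, (11) becomes $A(\gamma I+V^\top\Sigma V)\approx0$. Thus $A\approx0$, and $e\approx0$. ∎

### B.3. Stage 2: proof of Lemma 7

Let $\sigma=\|R\|_{op}$, and set $\sigma_k(X)=0$ if $k>\min\{m,n\}$. We first show that

$$\sigma\le\sigma_k(X)+5r\theta. \tag{16}$$

We may assume $\sigma\ge\theta$. Take unit vectors $p,q$ with $Rq=\sigma p$ and $R^\top p=\sigma q$. Then $\|U^\top p\|\le\theta$ and $\|V^\top q\|\le\theta$. Testing the hypothesis on $A=pu^\top$ and $B=qw^\top$ gives

$$u^\top(V^\top V+2\theta^2I)u+w^\top(U^\top U+2\theta^2I)w\ge2\sigma\,u^\top w\qquad\text{for all }u,w\in\mathbb R^k .$$

Equivalently, $\sigma$ is at most the smallest singular value of

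$$(U^\top U+2\theta^2I)^{1/2}(V^\top V+2\theta^2I)^{1/2}.$$

In operator norm, this matrix is within $5r\theta$ of $(U^\top U)^{1/2}(V^\top V)^{1/2}$, whose smallest singular value is $\sigma_k(X)$. This proves (16). In particular, $\sigma^2\le\sigma_k(X)^2+35r^3\theta$.

Let $Z=X+R$. In operator norm, $ZZ^\top$ is within $2r\theta^2$ of $[X\ R][X\ R]^\top$. Likewise, $[X\ R]^\top[X\ R]$ is within $r\theta^2$ of $\operatorname{diag}(X^\top X,R^\top R)$. By Weyl's inequality,

$$\sum_{i\le k}\sigma_i(Z)^2\le\|X\|^2+38kr^3\theta .$$

Finally, $|\langle X,R\rangle|\le r\theta^2$, so the Eckart–Young theorem gives

$$\|Z-Y\|^2\ge\|Z\|^2-\sum_{i\le k}\sigma_i(Z)^2\ge\|R\|^2-40kr^3\theta .\qquad∎$$

### B.4. Stage 3: proof of Lemma 8

Here $f^*=0$, and (H1) gives $\sigma_m(M\Sigma^{1/2})\ge K^{-1/2}$. Suppose that $f(W_t)\le1/(8K)$ and $\|W_t\|\le K^3$. Then $\sigma_m(X_t\Sigma^{1/2})\ge\frac12K^{-1/2}$, and so $\sigma_m(U_t)\ge K^{-5}$.

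We also have $\|\nabla f\|\ge\|\Sigma R^\top U\|$ and $g=-Rxx^\top$. Taking $L=K^{O(1)}$ large enough in A.2.1, we obtain

$$\|\nabla f(W_t)\|^2\ge f(W_t)/L,\qquad \mathbb E[\|W_{t+1}-W_t\|^2\mid W_t]\le\eta^2Lf(W_t).$$

By smoothness, the truncated chain then satisfies $\mathbb E[F(W_{t+1})\mid W_t]\le qF(W_t)$, where $q=1-\eta/(2L)$.

Count time from the given starting point. Stop the chain when $F$ exceeds $1/(8K)$, or when the sum of squared step lengths exceeds $1$. Before that time, (3) and (8) give $\|W_t\|\le K^3$, so the chain is SGD and the estimates above apply.

The stopped process $q^{-t}F(W_t)$ is a nonnegative supermartingale with initial value at most $K^{-4}$. With probability at least $1-8K^{-3}$, it never exceeds $1/(8K)$. The expected sum of squared step lengths up to the stopping time is at most $2\eta L^2$.

Hence, with probability at least $1-K^{-2}$, the chain never stops and $f(W_t)\le q^t$ for all $t$. ∎

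### B.5. Proof of Corollary 9

We use two facts from [2].

- If $s\ge C(m+n)k$, then with probability at least $1-Ce^{-s/C}$,
$$0.9\|Y\|^2\le\frac1s\sum_l\langle A_l,Y\rangle^2\le1.1\|Y\|^2\qquad\text{whenever }\operatorname{rank}Y\le4k. \tag{17}$$
- The unit-norm matrices of rank at most $2k$ have a $0.01$-net of size at most $900^{2k(m+n+1)}$.

By Markov's inequality, $\max_l\|A_l\|\le K^3$ except with probability $K^{-3}$. Together with (17) and Lemma 5, this gives (R) and (I) after enlarging $K$.

We next verify (N) by the standard small-ball argument. Since $\Pr(|N(0,1)|\ge0.2)>0.84$, Hoeffding's inequality and a union bound show the following, except with probability $Ce^{-s/C}$. Every net point $Y$ has $|\langle A_l,Y\rangle|\ge0.2$ for at least $3s/4$ indices.

By (17), every unit $Y$ of rank at most $2k$ then has $|\langle A_l,Y\rangle|\ge0.1$ for at least $2s/3$ indices. Applying this to both $X-M$ and $P$, we get

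$$\mathbb E\langle g(X),P\rangle^2\ge10^{-5}\|X-M\|^2\|P\|^2 .$$

Since $\|\nabla\varphi(X)\|\le K\|X-M\|$, condition (N) holds after enlarging $K$ again.

At a $K^{-a}$-stationary point of $\mathcal R$, the upper bound in (17) lets us apply Lemma 7 with $R=-\nabla\varphi(X)/1.1$, $\ r=K^3$, $\ \theta^2=K^{-a}$ and $Y=M$. Using the lower bound in (17), we obtain

$$-40K^{10}\theta\le\|X-M\|^2-\tfrac2{1.1}\langle\nabla\varphi(X),X-M\rangle\le-\tfrac12\|X-M\|^2 .$$

For $a=40$ this gives $f\le K^{-4}$. Lemma 2, Proposition 3 and (17) complete the proof. ∎
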